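\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Reduced-Dimensional Control of Undirected Consensus Networks without Time-Scale Separation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singular perturbation (SP) designs control a large network through the averages of $r$ clusters, and their guarantees normally require a small time-scale parameter. We remove this requirement for undirected linear consensus networks with one common input per cluster. The cost is quadratic in the cluster averages and the inputs, has uniform per-agent weights, and is averaged over isotropic initial states. For every connected graph and every partition, the linear quadratic regulator (LQR) of the SP-reduced model is stabilizing and costs at most $4/\pi$ times the full-state optimum. This constant is sharp. When independent white noises of equal intensity drive the agents, the cost of this design can be approached by learning from one record of the cluster averages. At a given relaxation rate, the length of the record is linear in $r$ and independent of the number of agents. We then show that the worst-case price of cluster-wise decentralization, among linear time-invariant controllers, is exactly $1+4/\pi^2$. A fixed static gain achieves this factor with no data, and controllers of arbitrary order designed from the exact model cannot guarantee less. The results rest on a new identity: for these systems, SP reduction preserves the trace of the arctangent of the Riccati solution.
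\end{abstract}

\section{Introduction}

Reinforcement learning (RL) can compute an LQR without a plant model \citep{jiang}, but the amount of data it needs grows quickly with the state dimension. \citet{source} proposed to learn a controller only for the slow states of a two-time-scale plant. Their main application is a clustered consensus network, whose slow states are the cluster averages \citep{ck85}. They give a centralized design and a cluster-wise decentralized design, and show that the learned gains are within $O(\epsilon)$ of their ideal reduced counterparts. Here $\epsilon$ measures the coupling between clusters relative to the coupling inside them. As in the model-based theory \citep{ck76}, the guarantees hold for sufficiently small $\epsilon$. A designer who has no model knows neither $\epsilon$ nor how small it has to be. We therefore ask how much can be lost by reduction, and by decentralization, when nothing is assumed about the time scales.

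We answer both questions exactly for undirected networks. The cost penalizes the cluster averages and the inputs with uniform per-agent weights, and is averaged over isotropic initial states. The benchmark $J^*$ is the cost of the centralized LQR that uses the same actuators, knows the model, and measures every agent. Our contributions are the following.
\begin{enumerate}
\item \emph{Reduction costs at most $4/\pi\approx1.273$.} The SP-reduced LQR gain stabilizes every connected network, for every partition, and costs at most $(4/\pi)J^*$ (Theorem 2). With $r$ clusters, its exact worst-case ratio is $4r/(\pi r+4-\pi)$ (Theorem 5).
\item \emph{This design can be learned without an $O(\epsilon)$ bias.} Under isotropic white noise, a record of length $O(r/(\eta\delta))$ gives a gain whose cost is within a factor $1+\delta$ of the reduced design, where $\eta$ is a lower bound on the relaxation rate during the experiment (Theorem 3). On networks with a leader, time of order $1/\eta$ is necessary to guarantee any ratio below $1+4/\pi^2$ with a static gain learned from inputs of bounded power (Theorem 4).
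\item \emph{The price of decentralization is exactly $1+4/\pi^2\approx1.405$.} This ratio is guaranteed if each cluster applies $2/\pi$ times the gain that it would use in isolation (Theorem 6). No linear time-invariant (LTI) controllers that measure only their own cluster averages can guarantee less, even if they have arbitrary order and are designed jointly from the exact model (Theorem 7).
\end{enumerate}
For other positive definite weights $Q,R$, the upper bounds hold after a change of variables, with an extra factor that depends only on the eigenvalues of $QR$ (Corollary 1). The main tool is the identity $\tr\arctan P=\tr\arctan\bar P$ between the full and the reduced Riccati solutions (Theorem 1).

Several lines of work are related. \citet{howe} give computable upper and lower bounds on the value of a given SP control problem, and \citet{xue} study LQR design through clustering-based projections. \citet{shin} and \citet{zhou} bound the loss of distributed controllers in terms of their communication range, with constants that depend on uniform bounds for the plant. We are not aware of an earlier sharp, network-independent ratio for the SP design or for cluster-wise decentralization. Measuring a design by its worst-case cost ratio follows \citet{langbort} and \citet{farokhi}. Their lower bounds limit the designer's knowledge of the model, which Theorem 7 does not.

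Our plants are relaxation systems in the sense of \citet{willems}. For such systems, \citet{pates} showed that a static gain determined by the DC gain solves an $\mathcal H_\infty$ problem; see also \citet{pates22}. Riccati equations of symmetric passive systems were studied by \citet{opdenacker}. Theorem 1 is a closed-loop counterpart of the relation between the trace of the cross Gramian and the DC gain \citep{fernando}, and sums of similar angles occur in $\nu$-gap reduction bounds \citep{vinnicombe}. Lemmas 1 and 2 combine standard facts about Kron reduction \citep{dorfler} and about the covariance of symmetric networks \citep{lin}.

Section 2 states the problems. Sections 3 and 4 analyze the reduced design and show how to learn it. Section 5 specializes to clustered networks, and Section 6 treats decentralized control. Section 7 gives examples and Section 8 concludes. The longer proofs are in the Appendix.

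\medskip
\noindent\textbf{Notations:} $\norm{\cdot}$ is the Euclidean or spectral norm, $\norm{\cdot}_F$ is the Frobenius norm, $\mathbf 1$ is a vector of ones, $\otimes$ is the Kronecker product, and $\ii=\sqrt{-1}$. Scalar functions act on symmetric matrices through their eigenvalues.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{plant}
\dot x=-Lx+Bu,\qquad y=B^Tx,\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^r .
\end{equation}

\noindent\textit{Assumption 1:} $L=L^T\succeq0$, and $B$ has full column rank.

\noindent\textit{Assumption 2:} $x^TLx>0$ for every nonzero $x\in\ker B^T$. Equivalently, $A:=L+BB^T\succ0$.

\medskip
We call \eqref{plant} a \emph{consensus network} if $L$ is the Laplacian of a connected undirected graph with positive weights and $B=M$ describes a partition into $r$ clusters. This means that $M_{j\alpha}=n_\alpha^{-1/2}$ if agent $j$ is one of the $n_\alpha$ agents of cluster $\alpha$, and $M_{j\alpha}=0$ otherwise. Thus $y$ lists the normalized cluster averages, and the agents of a cluster share one input. In a \emph{network with a leader}, the graph has one more node, whose state is held at zero, and $L$ is the grounded Laplacian. Both kinds of network satisfy Assumptions 1 and 2, whatever the weights and the partition.

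The cost of a controller is
\begin{equation}\label{cost}
J=\E\int_0^\infty\big(\norm y^2+\norm u^2\big)\,dt,\qquad \E\,x(0)x(0)^T=I .
\end{equation}
Dynamic controllers start at rest, and we set $J=\infty$ for a controller that is not stabilizing. For an LTI controller, $J$ is also the stationary cost per unit time when every agent receives an independent unit white noise. We write $J(K)$ for the cost of $u=-Ky$. The full-state optimum is $J^*=\tr P$, where $P\succeq0$ is the stabilizing solution of
\begin{equation}\label{are}
LP+PL+PBB^TP=BB^T .
\end{equation}
This solution exists because $-A$ is Hurwitz. The replacement of $(L,B)$ by $(\tau L,\sqrt\tau B)$, $\tau>0$, only changes the unit of time, and leaves all costs unchanged when dynamic controllers are rescaled with it. Other weights in \eqref{cost} are treated in Section 5.2.

\subsection{Problem Statement for Reduced-Dimensional Control}
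\textbf{P1.} Determine the worst-case ratio $J/J^*$ of the LQR gain of the SP-reduced model, with no condition on the time scales.

\medskip
\noindent\textbf{P2.} Learn this gain from measurements of $y$, without knowing $L$.

\subsection{Problem Statement for Block-decentralized Control}
A \emph{decentralized LTI controller} has the form $u_\alpha=-\mathcal K_\alpha(s)y_\alpha$, $\alpha=1,\dots,r$, where the $\mathcal K_\alpha$ are proper real rational functions of any order. Let $J^*_{\rm dec}$ be the infimum of $J$ over these controllers.

\medskip
\noindent\textbf{P3.} Determine the supremum of $J^*_{\rm dec}/J^*$ over all consensus networks, and find a controller that guarantees this ratio.

\section{Reduced-Dimensional Feedback}

Define the symmetric $r\times r$ matrices $L_s\succeq0$ and $\bar K$ by
\begin{equation}\label{reduced}
y^TL_sy=\min\{x^TLx:\ B^Tx=y\},\qquad \bar K=(L_s^2+I)^{1/2}-L_s .
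\end{equation}
Then $0\prec\bar K\preceq I$ and
\begin{equation}\label{rare}
L_s\bar K+\bar KL_s+\bar K^2=I .
\end{equation}
So $\bar K$ is both the Riccati solution $\bar P$ and the LQR gain of $\dot y_s=-L_sy_s+u$.

For $B=M$ this is the usual SP design. Indeed, complete $y$ to orthonormal coordinates $(y,z)$, so that
\begin{equation}\label{yz}
\dot y=-L_{11}y-L_{12}z+u,\qquad \dot z=-L_{21}y-L_{22}z .
\end{equation}
Assumption 2 says that $-L_{22}$ is Hurwitz. Setting $\dot z=0$ gives the slow model with $L_s=L_{11}-L_{12}L_{22}^{-1}L_{21}$, in agreement with \eqref{reduced}. We do not assume that $z$ is faster than $y$, so the trajectories of the slow model may be far from the true ones.

\medskip
\noindent\textbf{Lemma 1:} \textit{Under Assumptions 1 and 2, there are a real invertible $Z$ and a matrix $L_f\succ0$ such that, for every complex $r\times r$ matrix $K$,}
\[
Z^TB=\begin{bmatrix}I\\0\end{bmatrix},\qquad
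Z^T(L+BKB^T)Z=\begin{bmatrix}L_s+K&0\\0&L_f\end{bmatrix}.
\]
\textit{In particular, $B^T(L+BKB^T)^{-1}B=(L_s+K)^{-1}$ whenever $L_s+K$ is invertible.}

\noindent\textit{Proof:} Let the columns of $V$ be a basis of $\ker B^T$, so that $L_f=V^TLV\succ0$. The minimizer in \eqref{reduced} is unique and has the form $x=Uy$, with $B^TU=I$ and $V^TLU=0$. Take $Z=[U\ \ V]$. \qed

\medskip
\noindent\textbf{Lemma 2:} \textit{Under Assumptions 1 and 2, a symmetric gain $K$ stabilizes \eqref{plant} if and only if $L_s+K\succ0$. In that case $\E\int_0^\infty yy^Tdt=\frac12(L_s+K)^{-1}$, and}
\begin{align}
J(K)&=\tfrac12\tr\big[(I+K^2)(L_s+K)^{-1}\big]\label{JK}\\
&=\tr\bar K+\tfrac12\tr\big[(K-\bar K)(L_s+K)^{-1}(K-\bar K)\big].\label{excess}
\end{align}

\noindent\textit{Proof:} The matrix $L+BKB^T$ is symmetric, so the closed loop is stable exactly when it is positive definite. Then $\E\int_0^\infty xx^Tdt=\frac12(L+BKB^T)^{-1}$. Lemma 1 now gives all claims up to \eqref{JK}. By \eqref{rare},
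\[
I+K^2=(K-\bar K)^2+(L_s+K)\bar K+\bar K(L_s+K),
\]
which gives \eqref{excess}. \qed

\subsection{Sub-optimality and Stability Analysis}

Lemma 2 shows that the true cost of $\bar K$ is $\tr\bar K$. To compare it with $J^*$, we need to bound the solution of the $n$-dimensional equation \eqref{are} from below, using only $L_s$.

\medskip
\noindent\textbf{Theorem 1:} \textit{Under Assumptions 1 and 2,}
\begin{equation}\label{identity}
\tr\arctan P=\tr\arctan\bar K .
\end{equation}

\noindent\textit{Proof:} Equation \eqref{are} is equivalent to
\[
(L+\ii BB^T)(I-\ii P)=(I+\ii P)(L+BB^TP).
\]
The matrix $-(L+BB^TP)$ is real and Hurwitz, so $\det(L+BB^TP)>0$. Taking determinants gives
\[
\arg\det(L+\ii BB^T)\equiv2\tr\arctan P\pmod{2\pi}.
\]
By Lemma 1, $\det(L+\ii BB^T)$ is a positive multiple of $\det(L_s+\ii I)$. By \eqref{rare},
\begin{equation}\label{half}
L_s+\ii I=(2\bar K)^{-1}(I+\ii\bar K)^2 ,
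\end{equation}
so this determinant has argument $2\tr\arctan\bar K$ modulo $2\pi$. Hence the two sides of \eqref{identity} differ by an integer multiple of $\pi$.

Now replace $L$ by $L+tI$, $t\ge0$. The assumptions continue to hold, and $P$ and $\bar K$ depend continuously on $t$, so the integer is constant. The input $u=0$ shows that $\norm P\le\norm B^2/(2t)$, and \eqref{reduced} shows that $L_s\succeq t\norm B^{-2}I$. Both sides of \eqref{identity} therefore tend to zero as $t\to\infty$, and the integer is zero. \qed

\medskip
\noindent\textbf{Theorem 2:} \textit{Under Assumptions 1 and 2, the feedback $u=-\bar Ky$ is stabilizing, is optimal among symmetric static gains, and satisfies}
\[
J^*\le J(\bar K)\le\frac4\pi\,J^* .
\]
\textit{For every $\gamma<4/\pi$ there is a one-cluster network with a leader on which every static gain $K$ has $J(K)>\gamma J^*$.}

\noindent\textit{Proof:} Stability and optimality among symmetric gains follow from Lemma 2. Since $k\le\frac4\pi\arctan k$ on $[0,1]$, and $\arctan p\le p$ for $p\ge0$,
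\[
J(\bar K)=\tr\bar K\le\frac4\pi\tr\arctan\bar K=\frac4\pi\tr\arctan P\le\frac4\pi J^* .
\]
The last claim is proved in Appendix A. \qed

\medskip
\noindent\textbf{Remark 1: (The worst networks)} Equality is approached when the eigenvalues of $\bar K$ are near one while $P$ has many small eigenvalues. In Appendix A this happens because the network has many weakly visible modes, spread over a wide range of time scales.

\medskip
Theorem 2 concerns the cost averaged over initial states. A weaker factor holds for each trajectory separately, and for a larger class of plants. Consider
\begin{equation}\label{nonlinear}
\dot x=-f(t,x)+Bu,\quad y=B^Tx,\qquad (x-x')^T\big(f(t,x)-f(t,x')\big)\ge(x-x')^TL(x-x'),
\end{equation}
where the inequality holds for all $t,x,x'$. This includes \eqref{plant} with any additive disturbance, and weight-balanced directed networks whose Laplacian has symmetric part $L$.

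\medskip
\noindent\textbf{Proposition 1:} \textit{Let $(L,B)$ satisfy Assumptions 1 and 2, and let $K=\bar K$ or $K=I$. Let $(u,y)$ and $(u',y')$ be trajectories of \eqref{nonlinear} on $[0,T]$ with the same initial state and square-integrable inputs. If $u=-Ky$, then}
\[
\int_0^T(\norm y^2+\norm u^2)\,dt\le(1+\norm K^2)\int_0^T(\norm{y'}^2+\norm{u'}^2)\,dt ,\qquad 1+\norm K^2\le2 .
\]
\noindent\textit{Proof:} See Appendix B.

\section{Reduced-Dimensional RL}

By Lemma 2, the second moments of $y$ contain $L_s$ exactly, whatever the time scales. We therefore learn from these moments. During the experiment we apply $u=-y$, and assume that the plant is excited by isotropic noise:
\begin{equation}\label{sde}
dx=(-Lx+Bu)\,dt+dw,\qquad x(0)=0 ,
\end{equation}
where $w$ is an unmeasured standard Brownian motion in $\mathbb R^n$. Twice the stationary covariance of $y$ is
\[
X=B^TA^{-1}B=(L_s+I)^{-1}.
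\]
From \eqref{reduced} we get $\bar K=h(X)$, where
\[
h(\xi)=\frac{\xi}{1-\xi+\sqrt{(1-\xi)^2+\xi^2}}\quad(0\le\xi\le1),\qquad h(\xi)=1\quad(\xi>1).
\]
This leads to Algorithm 1.

\begin{algorithm}[ht]
\caption{Learning the reduced gain from ambient data}
\textbf{Input:} Measurements of $y(t)$ on $[0,T]$ under $u=-y$.\\
\textbf{Step 1 - Covariance:} Compute $\hat X=\frac2T\int_0^Ty(t)y(t)^Tdt$.\\
\textbf{Step 2 - Gain:} Diagonalize $\hat X$ and form $\hat K=h(\hat X)$.\\
\textbf{Step 3 - Feedback:} Switch to $u=-\hat Ky$.
\end{algorithm}

\subsection{Sub-optimality and Stability Analysis}

\noindent\textbf{Theorem 3:} \textit{Let Assumptions 1 and 2 hold, and let the data come from \eqref{sde}. For every $T>0$, the gain $\hat K$ is stabilizing almost surely. Let $0<\eta\le\lambda_{\min}(A)$ and $\delta,p\in(0,1)$. If}
\[
T\ge\frac{500\,\big(3r+\ln(2/p)\big)}{\eta\,\delta},
\]
\textit{then, with probability at least $1-p$,}
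\[
J(\hat K)\le(1+\delta)J(\bar K)\le(1+\delta)\frac4\pi J^* .
\]
\noindent\textit{Proof:} See Appendix C.

\medskip
The bound involves neither $n$ nor $\norm L$. For a consensus network with connected clusters, one may take $\eta=\min\{1,\lambda_2\}$, where $\lambda_2$ is the smallest algebraic connectivity of a cluster with more than one agent. This holds for every coupling between clusters, since adding edges only increases $A$.

\subsection{A Lower Bound on the Learning Time}

The factor $1/\eta$ cannot be removed. To show this we allow more general learners. A learner may observe the whole state of \eqref{sde} on $[0,T]$, and may use any causal, possibly randomized, input law for which the closed loop has a unique strong solution. At time $T$ it returns a static gain $\hat K$ for $y$.

\medskip
\noindent\textbf{Theorem 4:} \textit{For every $\gamma<1+4/\pi^2$ and $\bar p>0$ there is $c>0$ with the following property. For arbitrarily small values of $\eta$, there are two one-cluster networks with a leader, both with $\lambda_{\min}(A)\ge\eta$, such that every learner that uses time $T\le c/\eta$ and energy $\E\int_0^Tu^2dt\le\bar pT$ on both has}
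\[
\Pr\{J(\hat K)>\gamma J^*\}\ge\tfrac13
\]
\textit{on at least one of them.}

\noindent\textit{Proof:} See Appendix D.

\medskip
The threshold is exact, since Section 6 achieves the ratio $1+4/\pi^2$ with no data.

\section{Application to Clustered Multi-Agent Networks}

\subsection{Dependence on the number of clusters and on the coupling}

Without a leader, the consensus mode is controlled optimally by $\bar K$, and this improves the constant.

\medskip
\noindent\textbf{Theorem 5:} \textit{Over all consensus networks with $r$ clusters and cost \eqref{cost},}
\begin{equation}\label{rconst}
\sup\frac{J(\bar K)}{J^*}=\frac{4r}{\pi r+4-\pi}.
\end{equation}
\textit{Each such network also satisfies $J(\bar K)\le\big(\ell+\sqrt{1+\ell^2}\big)J^*$, where $\ell=\norm{M^TLM}$.}

\noindent\textit{Proof:} See Appendix E.

\medskip
If $L=L^I+\epsilon L^E$, where $L^I$ is the Laplacian of the edges inside clusters, then $\ell=\epsilon\norm{M^TL^EM}$. Theorem 5 thus gives the ratio $1+O(\epsilon)$, with an explicit constant, for weak coupling, and the ceiling \eqref{rconst} for all couplings.

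\subsection{General weights}

Consider $\dot x=-Lx+M\tilde u$, $\tilde y=M^Tx$, with running cost $\tilde y^TQ\tilde y+\tilde u^TR\tilde u$ and $Q,R\succ0$. Let $H\succ0$ be the solution of $HRH=Q$. The substitution
\begin{equation}\label{subst}
B=MH^{1/2},\qquad y=H^{1/2}\tilde y,\qquad \tilde u=H^{1/2}u
\end{equation}
puts the plant in the form \eqref{plant}. If $Q$ and $R$ are diagonal, so is $H$, and decentralization is preserved.

\medskip
\noindent\textbf{Corollary 1:} \textit{Let $\kappa=\lambda_{\max}(QR)/\lambda_{\min}(QR)$. A controller with $J\le\gamma J^*$ in the variables \eqref{subst} is within a factor $\gamma\sqrt\kappa$ of the full-state optimum for the weights $Q,R$ and isotropic initial states. This applies to the controllers of Theorems 2, 3 and 6.}

\noindent\textit{Proof:} The running cost equals $y^T\Gamma y+u^T\Gamma u$ with $\Gamma=H^{1/2}RH^{1/2}$. Since $\Gamma^2$ is similar to $QR$, the condition number of $\Gamma$ is $\sqrt\kappa$. \qed

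\medskip
In particular, nothing is lost when $QR$ is a multiple of the identity.

\section{Block-decentralized Control}

\subsection{A gain that needs no data}

If the clusters were disconnected from each other, the optimal gain would be $K=I$. This is the gain that the decentralized algorithm of \citet{source} approximates. By Proposition 1 its cost ratio is at most $2$. The value $2$ is approached by a single agent tied to a leader with weight $a\to\infty$, for which $J(1)=1/(a+1)$ and $J^*=\sqrt{a^2+1}-a$. A smaller gain has a better guarantee.

\medskip
\noindent\textbf{Theorem 6:} \textit{Under Assumptions 1 and 2, the decentralized feedback $u=-\frac2\pi y$ is stabilizing, and}
\[
J\Big(\frac2\pi I\Big)\le\Big(1+\frac4{\pi^2}\Big)J^* .
\]

\noindent\textit{Proof:} Write the eigenvalues of $L_s$ as $\cot\theta_\alpha$, with $\theta_\alpha\in(0,\pi/2]$. By \eqref{half} and Theorem 1, $J^*\ge\tr\arctan\bar K=\frac12\sum_\alpha\theta_\alpha$. The function $1/\theta-\cot\theta$ increases on $(0,\pi/2]$ and equals $2/\pi$ at the right endpoint. Hence Lemma 2 gives stability and
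\[
J\Big(\frac2\pi I\Big)=\frac12\Big(1+\frac4{\pi^2}\Big)\sum_\alpha\frac1{\cot\theta_\alpha+2/\pi}
\le\frac12\Big(1+\frac4{\pi^2}\Big)\sum_\alpha\theta_\alpha . \tag*{\qedsymbol}
\]

\subsection{Optimality among decentralized LTI controllers}

One might expect to improve on Theorem 6 by learning the network, by giving each cluster its own gain, or by using dynamic controllers. In the worst case none of these helps.

\medskip
\noindent\textbf{Theorem 7:} \textit{For every $\gamma<1+4/\pi^2$ there is a consensus network, with no leader and with connected clusters of equal size, on which every decentralized LTI controller has $J>\gamma J^*$. Consequently, over all consensus networks with cost \eqref{cost},}
\[
\sup\frac{J^*_{\rm dec}}{J^*}=1+\frac4{\pi^2}.
\]
\noindent\textit{Proof:} See Appendix F.

\medskip
\noindent\textbf{Remark 2: (Idea of the construction)} We combine two types of subsystem. One is the worst case of Theorem 2 and calls for a gain near one. The other is strongly damped and calls for a gain near zero. A controller could try to separate them in space or in frequency. To prevent the first, we index the clusters by a hypercube and spread each subsystem evenly over all clusters. At any frequency, every diagonal controller then acts on almost all subsystems approximately as one common scalar. To prevent the second, we repeat both types over a long range of time scales. What remains is a scalar minimization, whose solution is $2/\pi$.

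\section{Numerical Examples}

Theorem 1 can be checked by hand for $L=\diag(1,2)$ and $B=[1\ \ 1]^T$. Here $L_s=2/3$ and
\[
\bar K=\frac{\sqrt{13}-2}{3}\approx0.5352,\qquad
P\approx\begin{bmatrix}0.3322&0.2470\\0.2470&0.2000\end{bmatrix}.
\]
The eigenvalues of $P$ are about $0.5218$ and $0.0104$. Their arctangents add up to $0.4914$, which is $\arctan\bar K$.

Next take five clusters of equal size, unit input gains, and the weights $Q=10$, $R=1$ for each cluster, which are the weights used by \citet{source}. By Theorem 5, the SP design costs at most $5/(\pi+1)\approx1.207$ times the full-state optimum, for any number of agents and any connected graph. The gain of an isolated cluster is $\sqrt{10}\approx3.162$, and it guarantees the ratio $2$. Lowering it to $2\sqrt{10}/\pi\approx2.013$ guarantees the ratio $1+4/\pi^2$.

\section{Conclusion}

For undirected consensus networks with the cost \eqref{cost}, time-scale separation is not needed for the SP design to be stabilizing and close to optimal. The worst-case cost ratio of this design is $4/\pi$, and that of the best decentralized LTI controller is $1+4/\pi^2$. The second guarantee needs no data. Under isotropic noise, the first can be approached in a learning time that depends only on the number of clusters, the relaxation rate, and the desired accuracy and confidence. We have not determined the sharp dependence on $\kappa$, the corresponding constants for agents with general internal dynamics, or whether Theorem 7 extends to nonlinear or time-varying controllers under persistent noise.

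\appendix

\section{Proof of sharpness in Theorem 2}

We first record three facts about a single-input system $(L,B)=(D,b)$ with $D\succ0$. Let
\[
g(s)=b^T(sI+D)^{-1}b,\qquad \phi(\omega)=b^T(\omega^2I+D^2)^{-1}b,\qquad W=\int_0^\infty e^{-Dt}bb^Te^{-Dt}dt .
\]
Lemma 1 gives $L_s=1/g(0)$. The input $u=0$ shows that $P\preceq W$, so
\begin{equation}\label{small}
J^*\le\tr W=g(0)/2 .
\end{equation}
The function $\psi(\varrho)=\varrho/\arctan\varrho$ is increasing and tends to $1$ as $\varrho\to0$. Since $\norm P\le\norm W$ and $\bar K\le1$, Theorem 1 gives
\begin{equation}\label{spread}
J^*\le\psi(\norm W)\tr\arctan P\le\frac\pi4\,\psi(\norm W).
\end{equation}
Finally, apply Lemma 2 and Parseval's identity to $\E\int y^2dt$ under the gain $\sigma/c$. This gives
\begin{equation}\label{parseval}
\frac1\pi\int_0^\infty\frac{\phi(\omega)\,d\omega}{|c+\sigma g(\ii\omega)|^2}=\frac{g(0)}{2c\,(c+\sigma g(0))},\qquad c>0,\ \sigma\ge0 .
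\end{equation}

Now define the system $\mathcal H_N$ by
\begin{equation}\label{harmonic}
D=\diag(1,\dots,N),\qquad b=\sqrt\beta\,\mathbf 1,\qquad \beta=\Big(\sum_{l=1}^N\frac1l\Big)^{-1/2}.
\end{equation}
After a change of time unit, this is one cluster of $N$ agents, each tied to the leader. We have $\beta\to0$ as $N\to\infty$, $g(0)=1/\beta$, and $W_{ll'}=\beta/(l+l')$. Hilbert's inequality, which states that the matrix $[1/(l+l')]$ has norm at most $\pi$, gives $\norm W\le\pi\beta$. Hence $J^*\le\frac\pi4\psi(\pi\beta)\to\pi/4$. Every scalar gain is symmetric, so by Lemma 2 every static gain costs at least $\bar K=\sqrt{1+\beta^2}-\beta\to1$. \qed

\section{Proof of Proposition 1}

We use the scattering variables of passivity theory. Let $\Lambda=(K^{-1}-K)/2$, which equals $L_s$ or $0$, and let $\Delta$ denote differences between the two trajectories. By \eqref{nonlinear} and \eqref{reduced},
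\[
\tfrac12\tfrac d{dt}\norm{\Delta x}^2\le\Delta y^T\Delta u-\Delta y^T\Lambda\Delta y .
\]
Since $\Delta x(0)=0$, the right side has a nonnegative integral over $[0,T]$. Put
\[
a=(I+K^2)^{-1/2}(y-Ku),\qquad b=(I+K^2)^{-1/2}(u+Ky),
\]
and define $a',b'$ in the same way from $(u',y')$. For any vectors $u,y$, expansion gives
\[
\norm a^2+\norm b^2=\norm y^2+\norm u^2,\qquad b^TKb-a^TK^{-1}a=2(y^Tu-y^T\Lambda y).
\]
Applying the second identity to the differences gives $\norm{\Delta a}_{L^2}\le\norm K\,\norm{\Delta b}_{L^2}$. The first trajectory has $b=0$, so its cost is
\[
\norm a_{L^2}^2\le\big(\norm{a'}_{L^2}+\norm K\,\norm{b'}_{L^2}\big)^2\le(1+\norm K^2)\big(\norm{a'}_{L^2}^2+\norm{b'}_{L^2}^2\big). \tag*{\qedsymbol}
\]

\section{Proof of Theorem 3}

\textit{Stability.} The quadratic variation of $y$ on $[0,T]$ is $TB^TB\succ0$. So, almost surely, no nonzero $v$ has $v^Ty\equiv0$ on $[0,T]$. Thus $\hat X\succ0$ and $\hat K\succ0$, and Lemma 2 applies.

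\textit{Concentration.} Put $\bar\lambda=2/(\eta T)$ and $t_0=3r+\ln(2/p)$, so that $\bar\lambda t_0\le\delta/250$. Fix a unit vector $v\in\mathbb R^r$ and let $b=BX^{-1/2}v$. Then $b^TA^{-1}b=1$, and
\[
Y:=v^TX^{-1/2}\hat XX^{-1/2}v=\frac2T\int_0^T(b^Tx)^2dt .
\]
The covariance of $x(t)$ is $\frac12A^{-1}(I-e^{-2At})$, so $1-\bar\lambda/4\le\E Y\le1$. The process $b^Tx$ is white noise passed through the filter $b^T(sI+A)^{-1}$. Its covariance operator on $L^2[0,T]$ therefore has norm at most
\[
\sup_\omega\,b^T(\omega^2I+A^2)^{-1}b=b^TA^{-2}b\le1/\eta .
\]
By the Karhunen--Lo\`eve expansion, $Y=\sum_j\lambda_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables, $0\le\lambda_j\le\bar\lambda$, and $\sum_j\lambda_j\le1$. By \citet[Lemma 1]{laurent}, such a sum deviates from its mean by more than $2(t_0\sum_j\lambda_j^2)^{1/2}+2t_0\max_j\lambda_j$ with probability at most $2e^{-t_0}$.

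The unit sphere of $\mathbb R^r$ has a $\frac14$-net with at most $9^r$ points, and the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. Since $2\cdot9^re^{-t_0}\le p$, with probability at least $1-p$ we have
\[
\zeta:=\norm{X^{-1/2}\hat XX^{-1/2}-I}\le2\Big(2\sqrt{\bar\lambda t_0}+2\bar\lambda t_0+\bar\lambda/4\Big)\le5\sqrt{\bar\lambda t_0}.
\]
On this event $\zeta^2\le\delta/10$, and in particular $\zeta\le1/3$.

\textit{Cost.} We have $h(\xi)\ge\frac12\min\{\xi,1\}$. For $0<\xi<1$ and $a=1/\xi-1$,
\[
0\le h'(\xi)=\frac{(1+a)^2}{1+a^2+a\sqrt{1+a^2}}\le\frac{(1+a)^2}{1+a+a^2}\le\frac43 .
\]
Since $\hat X\preceq(1+\zeta)I$, the first bound gives $\hat K\succeq\hat X/(2+2\zeta)\succeq X/4$. Hence
\[
L_s+\hat K\succeq L_s+\tfrac14(L_s+I)^{-1}\succeq\tfrac14I .
\]
The Lipschitz constant of a scalar function carries over to symmetric matrices in the Frobenius norm, as one sees by expanding in the two eigenbases. Using \eqref{excess}, $X\preceq I$ and $X\preceq2\bar K$, we get
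\[
J(\hat K)-J(\bar K)\le2\norm{\hat K-\bar K}_F^2\le\frac{32}9\norm{\hat X-X}_F^2\le\frac{32}9\zeta^2\tr X\le\frac{64}9\zeta^2J(\bar K)\le\delta J(\bar K).
\]
Theorem 2 completes the proof. \qed

\section{Proof of Theorem 4}

Take $N$ and $\beta$ as in \eqref{harmonic}. For $n>N$, let $B=\mathbf 1/\sqrt n$ and $\eta=1/(\beta n)$, and set
\[
L^{(0)}=\eta\diag(\underbrace{N,\dots,N}_{N},n,\dots,n),\qquad
L^{(1)}=\eta\diag(1,2,\dots,N,n,\dots,n).
\]
Both networks have $\lambda_{\min}(A)\ge\eta$. Put $k_0=2/\pi$, and take $N$ so large that $\beta<1-k_0$.

Network 0 has $g(0)\le2\beta$. By \eqref{JK} and \eqref{small}, every gain $k\ge k_0$ satisfies
\[
\frac{J(k)}{J^*}\ge\frac{1+k^2}{1+2\beta k}\ge\frac{1+k_0^2}{1+2\beta k_0}.
\]
Network 1 has $g(0)\ge1/\beta$, so $L_s\le\beta$ and $\bar K\ge1-\beta>k_0$. The two diagonal blocks of its Gramian have norms at most $\pi\beta$ and $\beta/2$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so $\norm W\le4\beta$. The cost $J(k)$ is infinite for $k\le-L_s$ and decreasing on $(-L_s,\bar K]$. By \eqref{spread}, every gain $k<k_0$ therefore satisfies
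\[
\frac{J(k)}{J^*}\ge\frac{1+k_0^2}{2(\beta+k_0)}\cdot\frac4{\pi\,\psi(4\beta)} .
\]
Both lower bounds tend to $1+k_0^2$ as $N\to\infty$. Fix $N$ so that both exceed $\gamma$.

It remains to show that the two networks are hard to distinguish. For $l\le N$ and $t\le T$, variation of constants and the Cauchy--Schwarz inequality give
\[
\E\,x_l(t)^2\le2T+\frac{2T}n\,\E\int_0^Tu^2dt\le2T(1+\bar p\,\eta T).
\]
Let $\mathbb P_0,\mathbb P_1$ be the joint laws of the state path and the learner's random seed. The input is the same functional of these under both laws. By Girsanov's theorem,
\[
\mathrm{KL}(\mathbb P_0\Vert\mathbb P_1)=\frac12\,\E_0\int_0^T\norm{(L^{(1)}-L^{(0)})x}^2dt\le N^3(\eta T)^2(1+\bar p\,\eta T).
\]
Choose $c>0$ with $N^3c^2(1+\bar pc)\le2/9$. For $T\le c/\eta$, Pinsker's inequality bounds the total variation distance by $1/3$. Hence $\mathbb P_0(\hat K\ge k_0)+\mathbb P_1(\hat K<k_0)\ge2/3$, and one of the two terms is at least $1/3$. The constant $c$ does not depend on $n$, and $\eta\to0$ as $n\to\infty$. \qed

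\section{Proof of Theorem 5}

Since $L\mathbf 1=0$ and $MM^T\mathbf 1=\mathbf 1$, orthogonal changes of the state and of $(u,y)$ split the network into two independent systems. One is a scalar integrator, for which the reduced design is optimal and costs $1$. The other has $r-1$ inputs and satisfies Assumptions 1 and 2. Let $\sigma\le r-1$ be the cost of its reduced design. Theorem 2 gives
\[
\frac{J(\bar K)}{J^*}\le\frac{1+\sigma}{1+\pi\sigma/4}\le\frac r{1+\pi(r-1)/4},
\]
which is the right side of \eqref{rconst}.

For sharpness, take $D$ from \eqref{harmonic}, write $C_k=I_k-\mathbf 1\mathbf 1^T/k$, and let
\[
L=\frac1{\beta N}\,C_r\otimes D+t\,I_r\otimes C_N,\qquad M=I_r\otimes\frac{\mathbf 1}{\sqrt N},\qquad t>0 .
\]
This is a consensus network with $r$ clusters. Diagonalizing $C_r$ splits it into $r$ single-input systems. One of them has $J(\bar K)=J^*=1$. As $t\to0$, each of the others converges to $\mathcal H_N$ in a different time unit, and its costs converge with it. Letting $t\to0$ and then $N\to\infty$, Appendix A shows that the ratio tends to $r/(1+\pi(r-1)/4)$.

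For the last claim, \eqref{yz} and $\norm{L_{11}}=\ell$ give
\begin{align*}
-\tfrac d{dt}\big(\norm y^2-\norm z^2\big)&=2y^TL_{11}y-2u^Ty-2z^TL_{22}z\\
&\le2\ell\norm y^2-2u^Ty\le\big(\ell+\sqrt{1+\ell^2}\big)\big(\norm y^2+\norm u^2\big).
\end{align*}
Integrate along the optimal trajectory from $x(0)=My_0$. This yields $(\ell+\sqrt{1+\ell^2})M^TPM\succeq I$. Since $\tr M^TPM\le\tr P$, we obtain $J(\bar K)\le r\le(\ell+\sqrt{1+\ell^2})J^*$. \qed

\section{Proof of Theorem 7}

The upper bound is Theorem 6. The construction for the lower bound has three parameters $N$, $\Theta>4$ and $m$. We let $m\to\infty$ first, then $\Theta\to\infty$, and finally $N\to\infty$. We use the notation $g,\phi,W$ of Appendix A.

\medskip
\noindent\textit{Step 1: The subsystems.} With $\beta$ as in \eqref{harmonic}, consider two types of single-input system:
\[
g_{\rm I}(s)=\sum_{l=1}^N\frac\beta{s+l},\qquad g_{\rm II}(s)=\frac\beta{s+1}.
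\]
Type I is $\mathcal H_N$, and type II has $D=1$ and $b=\sqrt\beta$. Their DC gains are $1/\beta$ and $\beta$. For both types and all $\omega>0$,
\begin{equation}\label{imag}
\operatorname{Re}g(\ii\omega)>0,\qquad |\operatorname{Im}g(\ii\omega)|\le\beta\sum_{l\ge1}\frac\omega{\omega^2+l^2}\le2\beta .
\end{equation}
An \emph{element} $e$ consists of a type and a scale $\tau\in[1,e^\Theta]$. Its functions are $g_e(s)=g(s/\tau)$ and $\phi_e(\omega)=\phi(\omega/\tau)/\tau$, where $g$ and $\phi$ belong to the type. Define $c_0>0$ and $\lambda\in(0,1)$ by
\begin{equation}\label{mix}
c_0=\frac{\pi(\pi^2-4)}{16},\qquad (1-\lambda)\beta=\lambda c_0 .
\end{equation}
Let $\mu$ be the distribution on elements under which the type is I with probability $\lambda$, and $\ln\tau$ is independent of the type and uniform on $[0,\Theta]$. For each $m$, choose elements $e_1,\dots,e_m$ with rational scales $\tau_1,\dots,\tau_m$, so that their empirical distribution converges weakly to $\mu$ as $m\to\infty$.

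\medskip
\noindent\textit{Step 2: The network.} Take a positive integer $n_0$ such that every $n_0\tau_j$ is an integer. Build a finite set $\mathcal V$ as follows. For each $j$, and each pole $-l$ of the type of $e_j$, include $n_0\tau_j$ points $v$ with label $j(v)=j$ and rate $d_v=\tau_jl$. Put $b=\sqrt{\beta/n_0}\,\mathbf 1\in\mathbb R^{\mathcal V}$. The points with label $j$, with rates $d_v$ and the corresponding entries of $b$, form a diagonal system with the functions $g_{e_j}$ and $\phi_{e_j}$. Its Gramian has the same nonzero eigenvalues as the Gramian of its type.

There are $r=2^m$ clusters, indexed by $\alpha\in\{-1,1\}^m$. Cluster $\alpha$ consists of the agents $(\alpha,v)$, $v\in\mathcal V$. Put $\bar w=mr\norm b^2$. The edges are the following.
\begin{itemize}
\item If $\alpha$ and $\alpha'$ differ in exactly one coordinate, join $(\alpha,v)$ to $(\alpha',v)$. The weight is $d_v/2$ if that coordinate is $j(v)$, and $\bar w/2$ otherwise.
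\item Join any two agents of the same cluster with a small weight $t>0$.
\end{itemize}
The graph and all clusters are connected. Let $L$ be its Laplacian and $B=I_r\otimes b$. Since $B$ is a multiple of $M$, a change of time unit makes this a consensus network.

For $S\subseteq\{1,\dots,m\}$, let $\chi_S(\alpha)=r^{-1/2}\prod_{j\in S}\alpha_j$. These Walsh vectors form an orthonormal basis of $\mathbb R^r$. We have $L(\chi_S\otimes\xi)=\chi_S\otimes D_S\xi$, where
\[
D_S=\diag_v\Big(d_v\,1_{\{j(v)\in S\}}+\bar w\,\big|S\setminus\{j(v)\}\big|\Big)+t\big(|\mathcal V|I-\mathbf 1\mathbf 1^T\big).
\]
So the network is the orthogonal direct sum of the single-input systems $(D_S,b)$. Denote their functions by $g_S,\phi_S$. There are three cases.
\begin{itemize}
\item For $S=\emptyset$, the system is an integrator together with stable unobservable modes. Its optimal cost is $1$.
\item For $|S|\ge2$, we have $D_S\succeq\bar wI$, so $|g_S(\ii\omega)|\le1/(mr)$. By \eqref{small}, the optimal costs of all these systems add up to at most $1$.
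\item For $S=\{j\}$ and $t=0$, the matrix $D_S$ is diagonal and positive definite, with entries $d_v$ for the label $j$ and $\bar w$ elsewhere. The latter entries add at most $1/(mr)$ to $|g|$ and to $\norm W$, and they increase $\phi$.
\end{itemize}
In the third case the resolvent is continuous in $t$, uniformly on the imaginary axis. Since $r\ge2$, we can fix $t>0$ so small that, for all $j$ and all real $\omega$,
\begin{equation}\label{close}
|g_{\{j\}}(\ii\omega)-g_{e_j}(\ii\omega)|\le\frac1m,\qquad \phi_{\{j\}}(\omega)\ge\phi_{e_j}(\omega)-\frac1m ,
\end{equation}
and so that the Gramian of $(D_{\{j\}},b)$ has norm at most $\pi\beta+1/m$. Using \eqref{spread} for type I, \eqref{small} for type II, and then \eqref{mix}, we obtain
\begin{equation}\label{Jupper}
\limsup_{m\to\infty}\frac{J^*}m\le\lambda\frac\pi4\psi(\pi\beta)+(1-\lambda)\frac\beta2=\frac\lambda2\Big(\frac\pi2\psi(\pi\beta)+c_0\Big).
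\end{equation}

\medskip
\noindent\textit{Step 3: One frequency.} Fix a stabilizing decentralized LTI controller. For all but finitely many $\omega>0$, its value at $\ii\omega$ is a complex diagonal matrix $\mathcal K$, and $I+G\mathcal K$ is invertible, where $G=\sum_Sg_S(\ii\omega)\chi_S\chi_S^T$. Write $\chi_j=\chi_{\{j\}}$, and define $y^j,u^j\in\mathbb C^r$ and $\rho_j>0$ by
\begin{equation}\label{loop}
y^j+Gu^j=\chi_j,\qquad u^j=\mathcal Ky^j,\qquad \rho_j^2=\norm{y^j}^2+\norm{u^j}^2 .
\end{equation}
The Fourier transform of the output is $(I+G\mathcal K)^{-1}B^T(\ii\omega I+L)^{-1}x(0)$. The vector $B^T(\ii\omega I+L)^{-1}x(0)$ has second moment matrix $\sum_S\phi_S(\omega)\chi_S\chi_S^T$. We apply Parseval's identity and keep only the terms with $|S|=1$:
\begin{equation}\label{Jfreq}
J\ge\frac1\pi\int_0^\infty\sum_{j=1}^m\phi_{\{j\}}(\omega)\,\rho_j(\omega)^2\,d\omega .
\end{equation}
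The next lemma needs no bound on $\mathcal K$.

\medskip
\noindent\textbf{Lemma 3:} \textit{Let $\varepsilon_m=3m^{-1/16}$. For every such frequency and diagonal matrix $\mathcal K$, there is $\theta\in[0,\pi/2]$ such that, for all but at most $2\sqrt m$ indices $j$,}
\[
\rho_j\ge\Big(\cos\theta+|g_{\{j\}}|\sin\theta+\varepsilon_m\big(1+|g_{\{j\}}|\big)\Big)^{-1}.
\]

\noindent\textit{Proof:} Put $a_j=\chi_j^Ty^j$ and $b_j=\chi_j^Tu^j$. By \eqref{loop}, $a_j+g_{\{j\}}b_j=1$. Also by \eqref{loop}, the projection of $y^j$ on the span of $\{\chi_S:|S|\ge2\}$ has norm at most $\rho_j/m$.

Let $f$ be a complex function on $\{-1,1\}^m$ with $|f|\le1$, and let $\hat f(S)=r^{-1}\sum_\alpha f(\alpha)\prod_{l\in S}\alpha_l$. Then $\sum_S|\hat f(S)|^2\le1$ and $\chi_j^T\diag(f)\chi_S=\hat f(S\triangle\{j\})$, where $\triangle$ is the symmetric difference. Expanding $y^j$ in the Walsh basis gives
\[
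\big|\chi_j^T\diag(f)y^j-\hat f(\emptyset)a_j\big|\le\Big(\sigma_j+\frac1m\Big)\rho_j,\qquad
\sigma_j^2=|\hat f(\{j\})|^2+\sum_{l\ne j}|\hat f(\{j,l\})|^2 .
\]
Since $\sum_j\sigma_j^2\le2$, at most $2\sqrt m$ indices have $\sigma_j>m^{-1/4}$. All other indices satisfy
\begin{equation}\label{test}
\big|\chi_j^T\diag(f)y^j-\hat f(\emptyset)a_j\big|\le2m^{-1/4}\rho_j .
\end{equation}

Let $\Omega=\{\alpha:|\mathcal K_\alpha|>m^{1/8}\}$ and $p_\Omega=|\Omega|/r$. The restriction of $\chi_j$ to $\Omega$ has norm $\sqrt{p_\Omega}$.

Suppose first that $p_\Omega\le m^{-1/8}$. Take $f(\alpha)=m^{-1/8}\mathcal K_\alpha$ outside $\Omega$ and $f=0$ on $\Omega$. Then $m^{1/8}\chi_j^T\diag(f)y^j$ differs from $b_j$ by at most $\sqrt{p_\Omega}\,\rho_j$. With $k=m^{1/8}\hat f(\emptyset)$, inequality \eqref{test} gives
\[
|b_j-ka_j|\le\big(m^{-1/16}+2m^{-1/8}\big)\rho_j\le\varepsilon_m\rho_j .
\]
Suppose next that $p_\Omega>m^{-1/8}$. Take $f$ to be the indicator of $\Omega$. The restriction of $y^j$ to $\Omega$ has norm at most $m^{-1/8}\rho_j$. So \eqref{test} gives $p_\Omega|a_j|\le(\sqrt{p_\Omega}\,m^{-1/8}+2m^{-1/4})\rho_j$, and hence $|a_j|\le\varepsilon_m\rho_j$.

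In both cases there is one complex line through the origin of $\mathbb C^2$ whose distance from $(a_j,b_j)$ is at most $\varepsilon_m\rho_j$ for every index satisfying \eqref{test}. Let the entries of a unit vector spanning this line have moduli $\cos\theta$ and $\sin\theta$. Split $(a_j,b_j)$ into its projection on the line, of norm at most $\rho_j$, and the remainder. Then
\[
1=|a_j+g_{\{j\}}b_j|\le\rho_j\big(\cos\theta+|g_{\{j\}}|\sin\theta\big)+\varepsilon_m\rho_j\big(1+|g_{\{j\}}|\big). \tag*{\qedsymbol}
\]

\medskip
\noindent\textit{Step 4: The limit $m\to\infty$.} Define
\[
F_e(\omega,\theta)=\frac{\phi_e(\omega)}{\big(\cos\theta+|g_e(\ii\omega)|\sin\theta\big)^2}.
\]
For fixed $\omega>0$, this is a continuous function of $(e,\theta)$ on a compact set, and its denominator is bounded away from zero. Hence $m^{-1}\sum_jF_{e_j}(\omega,\theta)\to\int F_e(\omega,\theta)\,d\mu(e)$ uniformly in $\theta$. For the same reason, the errors in \eqref{close}, the terms with $\varepsilon_m$, and the removal of $2\sqrt m$ indices change this average by $o(1)$, uniformly in $\theta$ and in the removed set.

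For each $m$, choose a controller with $J\le J^*_{\rm dec}+1$. Then \eqref{Jfreq}, Lemma 3 and Fatou's lemma give
\begin{equation}\label{fatou}
\liminf_{m\to\infty}\frac{J^*_{\rm dec}}m\ge\frac1\pi\int_0^\infty\min_\theta\int F_e(\omega,\theta)\,d\mu(e)\,d\omega .
\end{equation}

\medskip
\noindent\textit{Step 5: The limit $\Theta\to\infty$.} Let $F=\lambda F_{\rm I}+(1-\lambda)F_{\rm II}$, where both types have scale $\tau=1$. The substitution $\nu=\omega/\tau$ gives
\[
\int F_e(\omega,\theta)\,d\mu(e)=\frac1{\Theta\omega}\int_{\omega e^{-\Theta}}^{\omega}F(\nu,\theta)\,d\nu .
\]
If $\sqrt\Theta\le\ln\omega\le\Theta-\sqrt\Theta$, the range of integration contains $\mathcal I_\Theta=[e^{-\sqrt\Theta},e^{\sqrt\Theta}]$. Integrating over these $\omega$ shows that the right side of \eqref{fatou} is at least
\[
\Big(1-\frac2{\sqrt\Theta}\Big)\min_\theta\frac1\pi\int_{\mathcal I_\Theta}F(\nu,\theta)\,d\nu .
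\]
The same $\theta$ now has to serve all frequencies. Put $c=\cos\theta+2\beta$ and $\sigma=\sin\theta$. By \eqref{imag}, each type satisfies
\[
\cos\theta+|g|\sin\theta\le c+\sigma\operatorname{Re}g\le|c+\sigma g| .
\]
So $F_{\rm I}$ and $F_{\rm II}$ are at least the corresponding integrands in \eqref{parseval}. Those integrands are at most $\phi/(4\beta^2)$, so their integrals outside $\mathcal I_\Theta$ tend to zero uniformly in $\theta$. Using \eqref{parseval} and \eqref{mix}, and dividing by \eqref{Jupper}, we get
\begin{equation}\label{ratio}
\liminf_{\Theta\to\infty}\,\liminf_{m\to\infty}\frac{J^*_{\rm dec}}{J^*}\ge
\frac1{\frac\pi2\psi(\pi\beta)+c_0}\,\min_\theta\left[\frac1{c\,(\beta c+\sigma)}+\frac{c_0}{c\,(c+\beta\sigma)}\right].
\end{equation}

\medskip
\noindent\textit{Step 6: The limit $N\to\infty$.} Now $\beta\to0$. If minimizers in \eqref{ratio} approach $0$ or $\pi/2$ along a subsequence, the bracket tends to infinity there. If they approach an interior point $\theta$, it tends to $(1+k^2)(1/k+c_0)$ with $k=\tan\theta$. The lower limit of the right side of \eqref{ratio} is therefore at least
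\[
\frac1{\pi/2+c_0}\,\min_{k>0}\,(1+k^2)\Big(\frac1k+c_0\Big).
\]
The function being minimized is convex. Its derivative $1-k^{-2}+2c_0k$ vanishes at $k=2/\pi$, by the choice of $c_0$ in \eqref{mix}. So the last expression equals $1+4/\pi^2$. Given $\gamma<1+4/\pi^2$, choosing $N$, then $\Theta$, and then $m$ large enough gives a network with $J^*_{\rm dec}>\gamma J^*$. \qed

\end{document}
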